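# A Kraft Inequality for Bandit Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coquelin and Munos showed that UCT, which adapts to the effective depth of a tree, can be extremely slow. Their safe alternatives either ignore smoothness or must be told it. We determine how much adaptivity any safe algorithm can have when the goal is to compute the value of the root. Assign tolerances to the nodes of an arbitrary tree, and ask for a certified value that competes with every node up to its tolerance. We show that the number of rounds needed is given, up to constants, by a heaviest antichain whose weights obey Kraft's inequality along each branch. The formula is asymptotically exact, with constant $1/2$, for small error probabilities and tolerances when no node dominates. As an application, selecting an optimal leaf with probability $1-\beta$, when the effective depth $d$ and the gap $\Delta$ are both unknown, takes asymptotically
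$$(1-\beta)\,\frac{2^d}{2\Delta^2}\Big(\sqrt{\log d}+\sqrt{\log(1/\beta)}\Big)^2$$
rounds. On a tree of any shape, the largest price of adaptivity is governed by the logarithm of its Strahler number.

## 1 Introduction

A tree has *effective depth* $d$ if the leaves below each node of depth $d$ share one value. UCT [KS06] benefits from a small effective depth without knowing it, but it may need a tower of exponentials to reach the optimal leaf [CM07, OM24]. Coquelin and Munos [CM07] proposed safe replacements. Flat UCB pays for all $2^D$ leaves of a tree of depth $D$. BAST pays less, but takes as input bounds $\delta_d$ on the variation of the values below nodes of depth $d$. We ask how far these algorithms can be improved without such input.

For cumulative regret, a standard argument gives a negative answer (see [LC18, Had19] for much finer versions). Take Bernoulli rewards of mean $1/2$ in the left half of a binary tree and $1/4$ in the right half. If the expected pseudo-regret at time $n$ is at most $2^D/16$, then some right leaf is visited with probability at most $1/2$. Raising its value to $1$ makes the expected pseudo-regret at least $n/4$. So a regret $c\log n$ on a tree of effective depth one forces a regret of order $\exp(2^D/(16c))$ on another tree. We therefore study the other goals stated in [CM07]: computing the value of the root and selecting an optimal leaf.

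Consider a finite rooted tree of any shape. At each round the algorithm chooses a leaf $j$ and receives an independent reward in $[0,1]$, drawn from an unknown law of mean $\mu_j$. Write $\mu^*=\max_j\mu_j$, and let $\underline\mu_i$ be the smallest value of a leaf below node $i$.

A *profile* is a nonempty set $I$ of nodes with tolerances $\epsilon_i\in(0,1/4]$. An algorithm *meets* the profile if, for all reward laws, it returns with probability at least $1-\beta$ a number $\hat v$ such that
$$V:=\max_{i\in I}(\underline\mu_i-\epsilon_i)\;<\;\hat v\;\le\;\mu^*. \tag{1}$$
Let $n^*$ be the smallest budget of rounds with which a possibly randomized algorithm meets the profile.

If $i\in I$ is an optimal node of depth $d$, then (1) bounds the error by $\delta_d+\epsilon_i$. This holds for every valid smoothness sequence at once. Flat UCB corresponds to a profile on the leaves, a known effective depth to a profile on one level, and an unknown one to a profile on many levels.

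Call $m_i=\epsilon_i^{-2}$ the *demand* of node $i$. We fix $\rho\in(1,2]$ and assume that profiles are *separated*: $m_k\le m_i/\rho$ whenever $k\in I$ is strictly below $i\in I$. Remark 1 shows that this loses only a factor $\rho$.

A *code* is a family $(\ell_i)_{i\in I}$ of nonnegative numbers satisfying Kraft's inequality along every branch:
$$\sum_{i\in I(j)}e^{-\ell_i}\le1\quad\text{for every leaf }j,$$
where $I(j)$ is the set of nodes of $I$ on the path from the root to $j$. An *antichain* is a subset of $I$ in which no node is below another. With $\lambda=\log(1/\beta)$, define
$$\Phi=\min_{\text{codes }\ell}\ \max_{\text{antichains }A}\ \sum_{i\in A}m_i\big(\sqrt{\ell_i}+\sqrt\lambda\big)^2,\qquad W=\max_{\text{antichains }A}\ \sum_{i\in A}m_i .$$

First, in Section 2, we prove a lower bound for all algorithms. Section 3 gives an algorithm that matches it. Together they show that, for every tree, every profile and every $\beta\le1/4$,
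$$n^*=\Theta(\Phi),\qquad\text{and}\qquad n^*=\big(\tfrac12+o(1)\big)\Phi\quad\text{as }\ \beta,\ \max_i\epsilon_i,\ \frac{\max_i m_i}{W}\to0. \tag{2}$$
Both estimates are uniform over trees and profiles, for fixed $\rho$. Next, Section 4 computes the cost of selecting an optimal leaf when the effective depth is unknown. Finally, Section 5 determines which shapes of tree make adaptivity costly.

The case of $K$ unstructured arms with a common tolerance is classical. The order $K\lambda/\epsilon^2$ is due to [EMM06, MT04]. The constant $1/2$ was reached in [HKS20], with a lower bound for elimination algorithms. On trees, POO [GVM15] and StroquOOL [BGV19] adapt to unknown smoothness up to powers of $\log n$, and [JHR16] treats an unknown fraction of good arms up to logarithmic factors. To our knowledge, neither the set of attainable guarantees nor the leading constant was known for trees. Two results are close in spirit: Lattimore's description of attainable per-arm regrets [Lat15], and the recently proved gap-entropy conjecture [CL16, AKL26], in which an entropy over scales measures the cost of unknown gaps. Both concern unstructured arms, whereas here one reward informs every node of its branch.

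**Additional notations.** We write $\mathcal L(i)$ for the leaves below $i$ (just $i$ if it is a leaf), and $n_i$ for the number of rounds spent in $\mathcal L(i)$. Set $\bar m=\max_i m_i$ and $\bar\epsilon=\max_i\epsilon_i$. Note that $\Phi\ge\lambda W$. Constants $C$ depend only on $\rho$, and constants $C_\eta$ also on $\eta$.

An *allocation* $\nu$ gives a mass $\nu_j\ge0$ to each leaf. We write $|\nu|$ for its total mass and $\nu(i)$ for the mass of $\mathcal L(i)$. For any weights $b_i\ge0$,
$$\min\{|\nu|:\ \nu(i)\ge b_i\text{ for all }i\in I\}=\max_{\text{antichains }A}\sum_{i\in A}b_i. \tag{3}$$
The inequality $\ge$ is clear. For the converse, process the nodes from the bottom up, and add to one leaf of $i$ whatever mass $i$ lacks. By induction, the mass below $i$ is then the weight of the heaviest antichain of its subtree. Integer weights give an integer allocation.

## 2 Lower bound for every algorithm

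Let $P_0$ be the law of a run when all leaves are Bernoulli$(1/2)$. Let $P_{i,h}$ be its law when the leaves of $\mathcal L(i)$ are raised to Bernoulli$(1/2+h)$. An algorithm that meets the profile must distinguish $P_0$ from every $P_{i,\epsilon_i}$.

We raise node $i$ in two steps. The first step cannot be detected, because the algorithm does not know which node of the branch was raised. It accounts for the term $\sqrt{\ell_i}$. The second step changes probabilities by a factor smaller than $1/\beta$, and accounts for $\sqrt\lambda$.

**Theorem 1.** *For all $\beta\le1/4$ we have $n^*\ge\Phi/C$. Moreover, for each $\eta\in(0,1/10]$ there is $\beta_0=\beta_0(\eta,\rho)>0$ such that, for all $\beta\le\beta_0$,*
$$n^*\ge(1-5\eta)(1-4\bar\epsilon^2)\,\frac\Phi2 .$$

*Proof.* Fix $\eta$, and set
$$\kappa=\frac1{1-4\bar\epsilon^2}\le\frac43,\qquad a=\frac{(1-\eta)^2}{2\kappa}\le\frac12 .$$
We begin with a consequence of Hoeffding's inequality.

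**Proposition 1.** *Let $x,y\in[1/2,1/2+\bar\epsilon]$. Let $S_r$ be the log-likelihood ratio of Bernoulli$(x)$ to Bernoulli$(y)$ on the first $r$ terms of an i.i.d. Bernoulli$(x)$ sequence. If $T,z>0$ and $T\ge2\kappa t(x-y)^2$, then*
$$\mathbb P\Big(\max_{r\le t}S_r\ge T+z\Big)\le e^{-z^2/(6T)}.$$

Indeed, $1/(u(1-u))\le4\kappa$ for $u$ between $x$ and $y$. By integration, each increment of $S$ has mean in $[0,2\kappa(x-y)^2]$ and range of length $R\le4\kappa|x-y|$. Hoeffding's maximal inequality [Hoe63] bounds by $e^{-2z^2/(tR^2)}$ the probability that one of the first $t$ centered partial sums reaches $z$. Since $tR^2\le8\kappa T\le12T$, the proposition follows.

Now let $f$ be either of the functions
$$f_0(\ell)=\ell,\qquad f_\lambda(\ell)=\big(\sqrt\lambda+\sqrt{\ell+\log2}\big)^2 .$$
In both cases $f$ is nondecreasing, $f(\ell)\ge\ell$, and $f(\ell)/\ell$ is nonincreasing. Given a code $\ell$, write $p_i=e^{-\ell_i}$. A nonzero allocation $\nu$ and a code $\ell$ are *$f$-balanced* if
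$$\nu(i)=m_if(\ell_i)\ \text{ for all }i\in I,\qquad \sum_{i\in I(j)}p_i=1\ \text{ whenever }\nu_j>0 .$$
For such a pair, put $\bar\nu=\nu/|\nu|$ and $t_i=\lfloor a\nu(i)\rfloor$.

The next statement is the first raising step. Mixing alternatives over scales comes from adaptive testing [Spo96]. Altering the rewards after a quota of visits is related to the simulator technique of [SJR17].

**Proposition 2.** *There is $\theta=\theta(\eta,\rho)\in(0,1)$ with the following property. Let $(\nu,\ell)$ be $f$-balanced. Set $h_i=\sqrt{\ell_i/\nu(i)}$ if $p_i\le\theta$, and $h_i=0$ otherwise. Then, for any algorithm with budget $n$ and any events $A_j$ determined by its run,*
$$\sum_j\bar\nu_j\sum_{i\in I(j)}p_i\,P_{i,h_i}(A_j,\ n_i\le t_i)\ \ge\ \sum_j\bar\nu_jP_0(A_j)-\frac n{a|\nu|}-\eta. \tag{4}$$

Note that $h_i\le\epsilon_i$, because $f(\ell)\ge\ell$. We prove (4) in three parts.

*Most branches stay within their quotas.* Let $G_j$ be the event that $n_i\le t_i$ for all $i\in I(j)$. In any run, consider the highest nodes of $I$ with $n_i>a\nu(i)$. They form an antichain, so their total $\nu$-mass is at most $n/a$. They also cover all leaves $j$ for which $G_j$ fails. Hence
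$$\sum_j\bar\nu_jP_0(G_j^c)\le\frac n{a|\nu|}. \tag{5}$$

*Stopped alternatives.* If $h_i=0$, let $Q_i=P_0$. Otherwise, let $Q_i$ be the law of the run when the rewards in $\mathcal L(i)$ have mean $1/2+h_i$ until one of two things happens:

- $t_i$ of them have been drawn;
- their likelihood ratio against fair coins has reached $p_i^{\eta-1}$.

All other rewards are fair. The density $\Lambda_i=dQ_i/dP_0$ is the product of the factors $1+2h_i(2x-1)$ over the rewards $x$ drawn in $\mathcal L(i)$ up to that moment. Each factor is at most $3/2$, so $\Lambda_i\le\frac32p_i^{\eta-1}$.

Couple $Q_i$ and $P_{i,h_i}$ by using the same sequence of biased rewards in $\mathcal L(i)$, and the same randomness elsewhere. Apply Proposition 1 with $T=(1-\eta)^2\ell_i$ and $z=\eta(1-\eta)\ell_i$. The likelihood ratio of this sequence reaches $p_i^{\eta-1}$ within $t_i$ terms with probability at most $e^{-\eta^2\ell_i/6}\le\theta^{\eta^2/6}$. If it does not, the two runs agree until a $(t_i+1)$-th reward is requested from $\mathcal L(i)$. Thus, for $i\in I(j)$,
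$$P_{i,h_i}(A_j,\ n_i\le t_i)\ge Q_i(A_j\cap G_j)-\theta^{\eta^2/6}. \tag{6}$$
This also holds trivially when $h_i=0$.

*The mixture along a branch is close to $P_0$.* Fix $j$ with $\nu_j>0$. Under $P_0$, the variable $\sum_{i\in I(j)}p_i\Lambda_i$ has mean $1$ and variance $\sum_{i,k\in I(j)}c_{ik}$, where
$$c_{ik}=p_ip_k\big(\mathbb E_0[\Lambda_i\Lambda_k]-1\big).$$
This term vanishes if $h_ih_k=0$. Otherwise, say $k$ lies $g\ge0$ places below $i$ in $I(j)$, and let $p=\min(p_i,p_k)\le\theta$.

Consider a round in which both products receive a factor. The two factors have a product of conditional mean $1+4h_ih_k$. There are at most $t_k\le\nu(k)/2$ such rounds, and in every other round the conditional mean is $1$. Dividing $\Lambda_i\Lambda_k$ by these conditional means gives a martingale of mean one, so
$$\log\mathbb E_0[\Lambda_i\Lambda_k]\le2h_ih_k\nu(k)=2\sqrt{\frac{m_k}{m_i}\,\ell_i\ell_k\,\frac{f(\ell_k)}{f(\ell_i)}}\le2\rho^{-g/2}\log\frac1p .$$
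The last step uses separation and $f(\ell_k)/f(\ell_i)\le\max(1,\ell_k/\ell_i)$.

Put $\sigma=2\rho^{-g/2}$, and note that $p_ip_k\le(p_i+p_k)p$. If $\sigma\le1/2$, convexity in $\sigma$ gives $p(p^{-\sigma}-1)\le2\sigma\sqrt p\le2\sigma\theta^\eta$. If $\sigma>1/2$, we use instead the bound on the densities, which gives $p\,\mathbb E_0[\Lambda_i\Lambda_k]\le\frac32p^\eta\le3\sigma\theta^\eta$. In both cases
$$c_{ik}\le6\rho^{-g/2}(p_i+p_k)\theta^\eta .$$
The variance is therefore at most $\chi^2:=24\theta^\eta/(1-\rho^{-1/2})$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in I(j)}p_iQ_i(A_j\cap G_j)\ge P_0(A_j)-P_0(G_j^c)-\chi .$$
Choose $\theta$ so that $\chi+\theta^{\eta^2/6}\le\eta$. Averaging over $j$ and using (5) and (6) proves Proposition 2.

The second raising step is a change of measure.

**Proposition 3.** *There is $\beta_0(\eta,\rho)\in(0,\eta]$ such that the following holds for $\beta\le\beta_0$. Let $(\nu,\ell)$ be $f_\lambda$-balanced, let $n\le(1-3\eta)a|\nu|$, and suppose that $\sum_j\bar\nu_jP_0(A_j)\ge1-\eta$. Then $P_{i,\epsilon_i}(A_j)>\beta$ for some leaf $j$ and some $i\in I(j)$.*

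Indeed, the left side of (4) is an average, so some pair $j$, $i\in I(j)$ has $P_{i,h_i}(A_j,\ n_i\le t_i)\ge\eta$. Whether or not $p_i\le\theta$, we have
$$\sqrt{\nu(i)}\,(\epsilon_i-h_i)\le\sqrt\lambda+\sqrt{\log(2/\theta)} .$$
For small $\beta$, this gives $2\kappa t_i(\epsilon_i-h_i)^2\le(1-\eta)\lambda$. Apply Proposition 1 with $x=1/2+h_i$, $y=1/2+\epsilon_i$, $T=(1-\eta)\lambda$ and $z=\eta\lambda/2$. On $\{n_i\le t_i\}$, outside an event of $P_{i,h_i}$-probability at most $\beta^{\eta^2/24}$, we have $dP_{i,\epsilon_i}/dP_{i,h_i}\ge\beta^{1-\eta/2}$. Hence
$$P_{i,\epsilon_i}(A_j)\ge\beta^{1-\eta/2}\big(\eta-\beta^{\eta^2/24}\big),$$
which exceeds $\beta$ when $\beta$ is small. This proves Proposition 3.

We now show that every profile has an $f_\lambda$-balanced pair. Let $\psi(x)=2\exp\big(-(\sqrt x-\sqrt\lambda)_+^2\big)$, and define on allocations
$$J(\nu)=|\nu|-\sum_{i\in I}m_i\int_0^{\nu(i)/m_i}\psi(x)\,dx .$$
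Since $\psi$ is continuous and integrable, $J$ is continuously differentiable and tends to infinity with $|\nu|$. Take a minimizer $\nu$ and set $p_i=\psi(\nu(i)/m_i)$. The first-order conditions say that $\sum_{i\in I(j)}p_i\le1$ for every leaf $j$, with equality when $\nu_j>0$.

Thus $\ell_i=\log(1/p_i)$ is a code. As $p_i\le1<2$, inverting $\psi$ gives $\nu(i)=m_if_\lambda(\ell_i)$. The pair is balanced, and (3) gives $|\nu|\ge\Phi$.

Suppose that $\beta\le\beta_0$ and that an algorithm meets the profile with budget $n$. Take $A_j=\{\hat v\le1/2\}$ for all $j$. By (1), $P_0(A_j)\ge1-\beta\ge1-\eta$, and $P_{i,\epsilon_i}(A_j)\le\beta$ for all $i$. Proposition 3 forces
$$n>(1-3\eta)a\Phi\ge(1-5\eta)\frac{\Phi}{2\kappa},$$
which is the second claim.

Taking $\eta=1/10$ gives the first claim for $\beta\le\beta_0$. If $\beta_0<\beta\le1/4$, the median of a constant number of runs has error probability at most $\beta_0$, because the correct answers in (1) form an interval. Since $\Phi$ increases as $\beta$ decreases, the first claim follows in this case too. ∎

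## 3 Pooled Elimination

The algorithm draws a single batch of rewards, shared by all nodes. It uses the batch to keep a set of nodes of small total demand, which it then treats as unrelated arms. Screening before refining is the principle of distilled sensing [HCN11], and is also used in [HKS20]. Here the code tells us how to screen all the nested nodes together.

Fix $\eta\in(0,1/2]$ and a code $\ell$ attaining $\Phi$. Set
$$\lambda'=\log\frac4\beta,\qquad u=\eta\sqrt{\lambda'},\qquad r_i=\sqrt{\ell_i}+\sqrt{\lambda'}+2u,\qquad b=\frac{\rho\,\bar m}{\rho-1},\qquad H=\frac{2W}u+\frac{8b}{\eta^2}.$$
By separation, $b$ bounds the total demand along any branch. For a distribution $\pi$ on the leaves, write $\mu(\pi)=\sum_j\pi(j)\mu_j$.

> **Algorithm 1: Pooled Elimination**
>
> 1. Using (3), find a smallest integer allocation with $n_i\ge m_ir_i^2/(2(1-\eta)^2)$ for all $i\in I$. Draw these rewards. Let $X_i$ be their mean in $\mathcal L(i)$, and $\pi_i$ the normalized allocation on $\mathcal L(i)$.
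> 2. Sort the nodes of $I$ by decreasing $B_i=X_i+\sqrt{\lambda'/(2n_i)}-\epsilon_i$. Let $S$ be the shortest prefix of total demand greater than $H$, or $S=I$ if there is none.
> 3. Treat each $i\in S$ as an arm that draws a leaf from $\pi_i$ and returns its reward. Apply Proposition 4 below, with tolerances $\eta\epsilon_i$ and error probability $\beta/4$. Return its value $\hat v$ and the distribution $\pi$ of its arm.

**Theorem 2.** *Let $\beta\le1/4$. With probability at least $1-\beta$, Algorithm 1 returns $\hat v$ and $\pi$ such that $V<\hat v\le\mu(\pi)\le\mu^*$. It always uses at most*
$$\left[\frac12\Big(\frac{1+2\eta}{1-\eta}\Big)^2+C_\eta\Big(\frac1{\sqrt\lambda}+\frac{\bar m}W\Big)\right]\Phi$$
*rounds.*

Theorems 1 and 2 together give (2).

*Proof.* We first describe the last step, a weighted form of Median Elimination [EMM06].

**Proposition 4.** *Consider finitely many arms with rewards in $[0,1]$, means $v_i$ and tolerances $\tau_i\in(0,1]$. For $\gamma\le1/4$, a budget of $C\log(1/\gamma)\sum_i\tau_i^{-2}$ suffices to return a number $\hat v$ and an arm $k$ such that $\max_i(v_i-\tau_i)<\hat v\le v_k$ with probability at least $1-\gamma$.*

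Give arm $i$ the weight $\tau_i^{-2}$, and let $e^{-\lambda_q}=\gamma2^{-q}/3$. In phase $q=1,2,\dots$, as long as arms remain, proceed as follows.

- Draw $\lceil2\lambda_q\tau_i^{-2}\rceil$ fresh rewards from each remaining arm $i$. Its score is their mean minus $\tau_i/2$.
- Sort by decreasing score, and take the shortest prefix holding more than half of the remaining weight. Let $y_q$ be its last score.
- Draw an arm $k_q$ from this prefix, with probability proportional to weight.
- Keep only the prefix, without its last arm.

Return the largest $y_q$ and the corresponding $k_q$. The weight at least halves in each phase, which gives the stated budget.

By Hoeffding's inequality, each of the events "score $>v_i$" and "score $\le v_i-\tau_i$" has conditional probability at most $e^{-\lambda_q}$. The prefix holds more than half the weight, so the score of $k_q$ exceeds its mean with probability at most $2e^{-\lambda_q}$. Otherwise $y_q\le v_{k_q}$.

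A fixed arm maximizing $v_i-\tau_i$ is removed in some phase $q$, where its score is at most $y_q$. So $\max_qy_q>\max_i(v_i-\tau_i)$, unless the second event occurs for this arm in some phase. The total error probability is at most $\sum_q3e^{-\lambda_q}=\gamma$, which proves Proposition 4.

For the first batch we use Talagrand's inequality [Tal95], in the following form (see [BLM13, Chapter 7]).

**Proposition 5.** *If $x\in[0,1]^N$ has independent coordinates and $K\subseteq[0,1]^N$ is closed and convex, then, for the Euclidean distance and all $t>0$,*
$$\mathbb P(x\in K)\;\mathbb P\big(\operatorname{dist}(x,K)\ge t\big)\le e^{-t^2/4}.$$

Let $x$ be the vector of rewards of step 1, and put $Z_i(x)=\sqrt{2n_i}\,(X_i-\mu(\pi_i))$. By Hoeffding's inequality, each tail of $Z_i$ beyond $z\ge0$ has probability at most $e^{-z^2}$. Call node $i$ *lucky* if $Z_i>\sqrt{\ell_i}+2u$. We claim that
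$$\mathbb P(\text{the lucky nodes have total demand}>H)\le\beta/2. \tag{7}$$

Consider the convex function $F(x)=\sum_im_i(Z_i(x)-\sqrt{\ell_i})_+$. By (3), there is an allocation $\nu^0$ of mass $W$ with $\nu^0(i)\ge m_i$ for all $i$. Integrating the tails and using Kraft's inequality,
$$\mathbb EF\le\sum_im_ie^{-\ell_i}\le\sum_j\nu^0_j\sum_{i\in I(j)}e^{-\ell_i}\le W .$$
So the closed convex set $K=\{F\le2W\}$ has probability at least $1/2$.

Suppose that the event in (7) occurs at $x$, and let $y\in K$. The nodes with $Z_i(y)>\sqrt{\ell_i}+u$ have total demand at most $2W/u$. Hence the set
$$U=\{i\in I:\ Z_i(x)-Z_i(y)>u\}$$
has total demand greater than $8b/\eta^2$. The lowest nodes of $U$ form an antichain, and the paths from the root to them cover $U$. Each path has demand at most $b$, so this antichain has more than $8/\eta^2$ nodes.

These nodes use disjoint coordinates of $x$. By Cauchy–Schwarz, each contributes at least $u^2/2$ to $\|x-y\|^2$. Thus $\operatorname{dist}(x,K)^2\ge4\lambda'$. By Proposition 5, this has probability at most $2e^{-\lambda'}=\beta/2$, which proves (7).

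Now let $i^*$ attain $V$. With probability at least $1-\beta/4$,
$$B_{i^*}\ge\mu(\pi_{i^*})-\epsilon_{i^*}\ge V .$$
Assume this, and assume that the event in (7) does not occur. If $i^*\notin S$, then $S$ contains a node $k$ that is not lucky, and
$$V\le B_{i^*}\le B_k\le\mu(\pi_k)+\frac{r_k}{\sqrt{2n_k}}-\epsilon_k\le\mu(\pi_k)-\eta\epsilon_k .$$
If $i^*\in S$, then $V\le\mu(\pi_k)-\eta\epsilon_k$ holds for $k=i^*$. In both cases, step 3 returns $V<\hat v\le\mu(\pi)$, except with probability $\beta/4$. The three error probabilities add up to $\beta$.

It remains to count the rounds. We have $r_i\le(1+2\eta)\sqrt{\lambda'/\lambda}\,(\sqrt{\ell_i}+\sqrt\lambda)$, and an antichain has at most $W$ nodes. By (3), step 1 uses at most
$$\frac12\Big(\frac{1+2\eta}{1-\eta}\Big)^2\frac{\lambda'}\lambda\,\Phi+W$$
rounds. Step 3 uses at most $C\eta^{-2}\lambda'(H+\bar m)\le C_\eta(W\sqrt\lambda+\bar m\lambda)$. The bound follows from $\Phi\ge\lambda W$ and $\lambda'=\lambda+\log4$. ∎

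**Remark 1.** Consider a profile that is not separated, with tolerances at most $1/8$. Round each demand up to a power of $\rho$. Then delete every node that has a strict descendant in the profile with at least the same rounded demand. The deletion does not change $V$. The result is a separated profile $\epsilon'$ with
$$n^*(\sqrt\rho\,\epsilon')\le n^*(\epsilon)\le n^*(\epsilon').$$
The values of $\Phi$ at the two ends differ by the factor $\rho$, which may be taken close to $1$.

**Remark 2.** The confidence intervals of Flat UCB and BAST pay for a union bound over the whole tree. The code pays only for one along a branch, and Theorem 1 shows that this much is necessary. On the binary tree, take the code $\ell_i=\log((d+1)(d+2))$ and the demands $m_i=n2^{-d}/(C\log((d+2)/\beta))$ at depth $d$, wherever $m_i\ge16$. With $n$ rounds, Theorem 2 gives, with probability at least $1-\beta$,
$$\mu^*-\mu(\pi)\le\min_d\left\{\delta_d+C\sqrt{\frac{2^d\log((d+2)/\beta)}n}\right\}.$$
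This holds for every smoothness sequence of [CM07], whether exponential, polynomial or linear, without the sequence being known.

## 4 Unknown effective depth

We return to the binary tree and ask for an optimal leaf. Let $\Delta$ be the smallest positive value of $\mu^*-\mu_j$. When the effective depth $d$ is known, $O(\lambda2^d/\Delta^2)$ rounds suffice [EMM06]. So $2^d/\Delta^2$ measures the difficulty of the tree for an informed algorithm.

For $D\ge2M$, let $\mathcal C(M,w)$ be the class of trees of depth $D$ having some effective depth $d\in\{M+1,\dots,2M\}$ with $2^d/\Delta^2\le w$. Let $N$ be the smallest budget with which an algorithm names an optimal leaf with probability at least $1-\beta$ on every tree of this class. Note that $\log d=\log M+O(1)$ throughout the class.

**Theorem 3.** *Let $M\to\infty$, with $w4^{-M}\to\infty$, $\beta\le1/2$ and $\lambda=o(2^M)$. Then*
$$N=(1+o(1))\,(1-\beta)\,\frac w2\Big(\sqrt{\log M}+\sqrt\lambda\Big)^2 .$$

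*Proof.* By passing to subsequences, we may assume that $\beta$ converges. If its limit is positive, then $\lambda$ is negligible against $\log M$. Fix a small $\eta>0$, which we let tend to zero at the end. Put $\Delta_d=\sqrt{2^d/w}$, and let $I$ consist of the nodes of depths $M+1,\dots,2M$. All profiles below are separated with $\rho=2$.

*Lower bound.* Give the nodes of depth $d$ the tolerance $\Delta_d$. Then $m_i=w2^{-d}$ and $\bar\epsilon\to0$, and the tree defining $P_{i,\epsilon_i}$ belongs to $\mathcal C(M,w)$. For either choice of $f$, the code $\ell_i=\log M$ and the uniform allocation of mass $wf(\log M)$ are $f$-balanced.

Let $A_j$ be the event that the named leaf and $j$ have different ancestors at depth $M+1$. Then
$$\sum_j\bar\nu_jP_0(A_j)=1-2^{-M-1},$$
and $A_j$ is an error under $P_{i,\epsilon_i}$ for every $i\in I(j)$.

If $\beta\to0$, Proposition 3 gives $N\ge(1-3\eta)awf_\lambda(\log M)$. Otherwise, use Proposition 2 with $f_0$. Once $1/M\le\theta$ we have $h_i=\epsilon_i$, so (4) gives
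$$\beta\ge1-2^{-M-1}-\frac N{aw\log M}-\eta .$$
Since $a\to(1-\eta)^2/2$, both cases yield the lower bound.

*Upper bound when $\beta\to0$.* Run Algorithm 1 with tolerances $(1-\eta)\Delta_d$ and error probability $\beta/3$. Here $W=w/(1-\eta)^2$ and $\bar m/W=2^{-M-1}$. The constant code $\log M$ bounds $\Phi$, so the cost is at most
$$\big(1+O(\eta)+o(1)\big)\,\frac w2\big(\sqrt{\log M}+\sqrt\lambda\big)^2 .$$
On success, $\mu(\pi)>\mu^*-(1-\eta)\Delta$. Hence $\pi$ gives mass at least $\eta$ to the optimal leaves.

Draw $\lceil\log(3/\beta)/\eta\rceil$ leaves from $\pi$. One of them is optimal, except with probability $\beta/3$. Apply Proposition 4 to them, with common tolerance $\Delta_M\le\Delta$ and error probability $\beta/3$. On success the returned leaf is optimal. This costs $O(\lambda^2w2^{-M}/\eta)=o(w\lambda)$ further rounds.

*Upper bound when $\beta$ has a positive limit.* Let $\beta'=1/\log M$. Keep a uniformly random set of $\lceil(1-\beta+\beta')2^{M+1}\rceil$ subtrees rooted at depth $M+1$. They contain an optimal leaf with probability at least $1-\beta+\beta'$. Run the preceding procedure on them, with error probability $\beta'$. The value of $W$ is multiplied by $1-\beta+o(1)$, and $\log(1/\beta')=o(\log M)$. This gives the required budget. ∎

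Even when told the effective depth, Flat UCB and BAST have bounds on sub-optimal visits that carry a factor of order at least $d$ on top of $2^d/\Delta^2$. A separate search for each candidate depth would also cost a factor of order $d$. At a fixed confidence level, Theorem 3 replaces this factor by $\frac{1-\beta}2\log d$, with no knowledge of $d$, and shows that no algorithm does better.

**Remark 3.** The term $\log d$ comes from not knowing $d$ and $\Delta$ together. If $\Delta$ is known, one can search the deepest level with $2^d/\Delta^2\le w$, at cost $O(w\lambda)$.

## 5 Trees of arbitrary shape

Suppose that an algorithm is told an antichain containing a node that attains $V$. By (2), applied to that antichain with the zero code, it needs $\Theta(\lambda W)$ rounds in the worst case. The ratio $\Phi/(\lambda W)$ is therefore the price of adaptivity. We now find how large it can be on a given tree.

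Give each leaf the *order* $1$. Give an internal node the largest order of its children, plus one if at least two children have that order. The order $s$ of the root is the *Strahler number* of the tree.

**Theorem 4.** *For every tree of Strahler number $s$ and every $\beta\le1/4$,*
$$\frac{\log s+\lambda}C\le\sup_{\text{profiles}}\frac{n^*}W\le C(\log s+\lambda).$$
*Moreover, as $s\to\infty$, uniformly in the tree and in $\beta$,*
$$\sup_{\text{profiles}}\frac\Phi W=(1+o(1))\big(\sqrt{\log s}+\sqrt\lambda\big)^2 .$$

*Proof.* Orders do not increase down a branch, and a node has at most one child of its own order. Hence the nodes of a given order form descending paths, and no node of one path is below a node of another.

For $i\in I$, let $g_i$ be the number of nodes of $I$ strictly above $i$ on its path. Then
$$\ell_i=\log\big(s(g_i+1)(g_i+2)\big)$$
is a code, because each order contributes at most $1/s$ to the Kraft sum of a branch.

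Fix an antichain $A$, an order, and an integer $G\ge1$. The nodes of $A$ of this order lie on distinct paths, and the highest nodes of $I$ on those paths form an antichain. By separation, the nodes of $A$ of this order with $g_i\ge G$ have total demand at most $\rho^{-G}W$. Summing over the orders and over $G$,
$$\sum_{i\in A}m_ig_i\le W\sum_{G\ge1}\min(1,s\rho^{-G})\le Wy,\qquad y=\log_\rho s+\frac\rho{\rho-1}.$$
Apply Jensen's inequality with weights $m_i/W$, placing the remaining weight at $g=0$. This gives $\sum_{i\in A}m_i\log(g_i+2)\le W\log(y+2)$. Since $\sqrt{\ell_i}\le\sqrt{\log s}+\sqrt{2\log(g_i+2)}$, Minkowski's inequality yields
$$\Phi\le W\Big(\sqrt{\log s}+\sqrt\lambda+\sqrt{2\log(y+2)}\Big)^2. \tag{8}$$

For the converse, induction on the order shows that the tree contains a set of nodes whose ancestor relation is that of the complete binary tree of depth $s-1$. Let $M=\lfloor(s-1)/2\rfloor$. For $M<d\le2M$, give demand $w2^{-d}$ to the nodes at depth $d$ of this embedded tree, with $w$ large. Then $W=w$.

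Each embedded level is an antichain. So, for any code, the heaviest antichain weighs at least $w$ times the mean of $(\sqrt{\ell_i}+\sqrt\lambda)^2$ over a uniform level and a uniform embedded branch. By Kraft's inequality, at most $\eta M$ nodes of a branch have $\ell_i<\log(\eta M)$. Thus, for fixed $\eta\in(0,1)$ and large $s$,
$$\Phi\ge(1-\eta)\,W\Big(\sqrt{\log(\eta M)}+\sqrt\lambda\Big)^2. \tag{9}$$
Inequalities (8) and (9) prove the second claim. The first follows from them and from (2), using $\Phi\ge\lambda W$ when $s$ is bounded. ∎

**Remark 4.** The chain on which UCT fails [CM07] has Strahler number $2$ once its constant side branches are collapsed to leaves, as in [OM24]. On that tree adaptivity costs only a constant factor, at any depth. A complete tree of depth $D$ has Strahler number $D+1$ for any branching factor of at least two, so its largest price of adaptivity does not grow with the number of actions.

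## 6 Conclusion

We determined which guarantees on the root value are attainable without knowledge of the smoothness. The cost is the weight of a heaviest antichain, under the best code satisfying Kraft's inequality along the branches. One shared batch followed by a short elimination attains it, including the leading constant in the regime of (2). This gives the exact asymptotic cost of an unknown effective depth, and shows that the Strahler number is what makes adaptivity costly.

Our bounds concern a fixed budget and the worst case over reward laws. They do not capture the further savings that BAST, POO and StroquOOL obtain when few branches are near-optimal. An instance-dependent version of $\Phi$ and an extension to minimax trees are natural next steps.
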